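# ON THE VOLUME THAT FORCES A QUASI-CUBE IN A PROJECTION OF A CONVEX SET

Claude

*Autonomous unpublished manuscript*

## Introduction

In [1] Vapnik and Chervonenkis proved that, for a uniformly bounded class of functions, means converge uniformly to expectations exactly when the $\varepsilon$-entropy on a sample of size $l$ is $o(l)$ for each $\varepsilon>0$. Their proof of necessity rests on a quantitative geometric fact [1, Lemma 1]. If a convex set $A\subset[0,1]^l$ has volume

$$V(A)>C_l^n\,a^{l-n},\tag{1}$$

where $C_l^n$ is the binomial coefficient, then one of its $n$-dimensional coordinate projections contains a *quasi-cube* with edge $a$. In a quasi-cube each coordinate ranges over a segment of length $a$ whose position may depend on the preceding coordinates.

Later work turned to ordinary cubes. Entropy estimates were obtained in [2] and [3]. For volume, Vershynin [4, Theorem 4.1] proved that some projection of codimension $k$, $0<k<l$, contains an ordinary cube with edge

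$$c\,\frac kl\,V(A)^{1/k},\tag{2}$$

where $c>0$ is an absolute constant. His result also has a version for nonconvex sets. Condition (1) yields an edge of the same order, and we know of no better estimate for quasi-cubes. It may therefore seem that neither convexity nor the freedom allowed in a quasi-cube brings any gain.

Here we show that together they remove the binomial coefficient, and we construct examples showing where the improvement ends.

For $a\le 1/e$, condition (1) can be replaced by

$$V(A)>a^{l-n+1},\tag{3}$$

and this threshold is exact for all $l$ and $n$. Thus some projection of codimension $k$ contains a quasi-cube with edge $a$ whenever $a\le1/e$ and $a<V(A)^{1/(k+1)}$. The factor $k/l$ in (2) disappears, and with it all dependence on the dimension.

For each $a>1/e$ there are $l$ and $n$ for which (3) is insufficient. In this range we find the threshold to within a factor $4n$, for all $l$ and $n$; its exact value remains open. A second change occurs at $a=1/2$. A sufficient condition $V(A)>\kappa^{l-n+1}$, with $\kappa<1$ depending only on $a$, exists if and only if $a<1/2$, and we compute the best $\kappa$.

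The upper bounds use the induction of [1], strengthened by the Brunn–Minkowski inequality. The constant $1/e$ enters through log-concavity, much as in Grünbaum's inequality [5]. A dimension-free induction of a similar kind, for Gaussian measure and lattice points, is due to Banaszczyk and Szarek [6].

## 1. Critical Volume

Throughout, $0<a<1$, $1\le n\le l$, and logarithms are natural. We write $E_l$ for $l$-dimensional Euclidean space and $P_I$ for the projection onto the coordinates in $I$, taken in increasing order.

DEFINITION. An *ordered quasi-cube* with edge $a$ in $E_n$ is a set

$$\{x:\ c_j(x_1,\dots,x_{j-1})\le x_j\le c_j(x_1,\dots,x_{j-1})+a,\quad j=1,\dots,n\},$$

where $c_1$ is a constant and $c_2,\dots,c_n$ are arbitrary functions. A *quasi-cube* is a set that has this form after some permutation of the coordinates.

This agrees with the inductive definition in [1, Section 2].

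Call $A\subset[0,1]^l$ *$(n,a)$-free* if no projection $P_IA$ with $|I|=n$ contains a quasi-cube with edge $a$. The *critical volume* $M(l,n,a)$ is the supremum of the volumes of convex $(n,a)$-free sets. In this notation, (1) says that $M(l,n,a)\le C_l^na^{l-n}$.

A set $A\subset[0,1]^l$ is certainly $(n,a)$-free if

$$\#\{i:x_i\ge a\}<n\quad\text{for every }x\in A.\tag{4}$$

Indeed, in a quasi-cube lying in $[0,1]^n$ we can choose the upper end of each segment in turn. This gives a point all of whose coordinates are at least $a$.

Put

$$p(u)=1-\frac{u}{e^u-1},\qquad p(0)=0,\quad p(\infty)=1.$$

This function increases continuously on $[0,\infty]$, and $p(u)/u\to1/2$ as $u\to0$.

**Theorem 1.** *If $a\le1/e$, then*

$$M(l,n,a)=a^{l-n+1}\quad\text{for all }1\le n\le l.\tag{5}$$

*If $a>1/e$, then $M(l,n,a)\le e^{n-1}a^l$, while for each fixed $n$*

$$\liminf_{l\to\infty}\frac{M(l,n,a)}{a^l}\ge\frac{n^n}{n!}\ge\frac{e^{n-1}}{\sqrt n}.\tag{6}$$

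*In particular, (5) is false for every $a>1/e$.*

**Theorem 2.** *Let $1/e<a<1$ and $1\le n\le l$, and put*

$$U=\min_{0\le u\le\infty}\ e^{(n-1)p(u)}\Bigl(\max\bigl\{e^{-p(u)},\ a+(1-a)e^{-u}\bigr\}\Bigr)^l.$$

*Then*

$$\frac{U}{4n}\le M(l,n,a)\le U.$$

The proofs occupy Sections 2–4. We use the Brunn–Minkowski inequality in the following form (see [7]): for bounded convex sets $B,B'$ and $0<\lambda<1$,

$$V((1-\lambda)B+\lambda B')\ge V(B)^{1-\lambda}V(B')^{\lambda}.\tag{7}$$

## 2. Auxiliary Lemmas

Both the upper and the lower bounds come from one family of functions. For $\theta\ge0$ and $p\ge0$, set

$$h_\theta(t)=\max\{0,\,1+\theta(t-a)\},\qquad Z_\theta(p)=\int_0^1e^{-ph_\theta(t)}\,dt,\qquad J(p)=\sup_{\theta\ge0}Z_\theta(p).$$

Each $h_\theta$ is convex and nonnegative. It is at most $1$ on $[0,a]$ and at least $1$ on $[a,1]$.

**Lemma 1.** *We have*

$$J(p)=\begin{cases}\max\{e^{-p},\,a\},&p\ge1,\\[2pt] \max\{e^{-p},\,a+(1-a)e^{-u}\},&p=p(u),\ 0\le u<\infty.\end{cases}$$

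PROOF. The case $p=0$ is immediate, so let $p>0$. For $0\le\theta\le1/a$ we have $h_\theta(t)=1+\theta(t-a)$ on $[0,1]$, and $Z_\theta(p)$ is convex in $\theta$ on this range. Since $Z_0(p)=e^{-p}$,

$$J(p)=\max\Bigl\{e^{-p},\ \sup_{\theta\ge1/a}Z_\theta(p)\Bigr\}.\tag{8}$$

For $\theta\ge1/a$, put $s=a-1/\theta$ and $v=p\theta(1-s)$. Then $h_\theta(t)=\theta\max\{0,t-s\}$, the variable $v$ ranges over $[p/a,\infty)$, and $1-s=(1-a)v/(v-p)$. Integration gives

$$Z_\theta(p)=s+(1-s)\frac{1-e^{-v}}v=1-(1-a)R(v),\qquad R(v)=\frac{v-1+e^{-v}}{v-p}.$$

If $p\ge1$, then $R(v)>1$ and $R(v)\to1$ as $v\to\infty$. The supremum in (8) is therefore $a$.

Now let $p=p(u)$ with $0<u<\infty$. The tangent to the convex function $v-1+e^{-v}$ at $v=u$ is $(1-e^{-u})(v-p)$. Hence $R(v)\ge1-e^{-u}$ for all $v>p$, with equality at $v=u$. The supremum in (8) is thus at most $a+(1-a)e^{-u}$, and it equals this number when $a\ge p/u$.

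It remains to check that

$$a+(1-a)e^{-u}\le e^{-p(u)}\quad\text{if }a<p(u)/u.\tag{9}$$

Under this condition the left side is less than

$$e^{-u}+\frac pu(1-e^{-u})=\frac{1-e^{-u}}u.$$

Let $T$ have density proportional to $e^{-ut}$ on $[0,1]$. Then $\mathbf ET=p/u$, and Jensen's inequality gives $u/(1-e^{-u})=\mathbf Ee^{uT}\ge e^p$. This establishes (9). ∎

**Lemma 2.** *Let $p\ge0$, and let $f:[0,1]\to[0,1]$ be nonincreasing and log-concave, with $f(a)\le e^{-p}$. Then*

$$\int_0^1f(t)\,dt\le J(p).$$

PROOF. We may assume $p>0$, since $J(0)=1$. If $f$ vanishes on $(a,1]$, its integral is at most $a\le J(p)$.

Otherwise $f$ is positive in a neighbourhood of $a$. The concave function $\log f$ then has a supporting line at $a$, with some slope $-\lambda\le0$. Consequently

$$f(t)\le\min\{1,\,e^{-p-\lambda(t-a)}\}=e^{-ph_{\lambda/p}(t)},$$

and the integral is at most $Z_{\lambda/p}(p)\le J(p)$. ∎

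## 3. Upper Bounds for the Critical Volume

Let $q(A)$ be the largest size of a set $I$ for which $P_IA$ contains an ordered quasi-cube with edge $a$. If there is no such set, put $q(A)=0$. Deleting the last coordinate of an ordered quasi-cube leaves an ordered quasi-cube, so an $(n,a)$-free set has $q(A)\le n-1$.

**Lemma 3.** *For every convex $A\subset[0,1]^l$ and every $p\ge0$,*

$$V(A)\le e^{p\,q(A)}J(p)^l.\tag{10}$$

PROOF. The volume of $A$ is the supremum of the volumes of its compact convex subsets, and $q$ is monotone under inclusion. We may therefore take $A$ compact and nonempty. We argue by induction on $l$.

For $l=1$ the set $A$ is a segment. If its length is less than $a$, then (10) follows from $J(p)\ge a$. Otherwise $q(A)=1$, and (10) follows from $J(p)\ge e^{-p}$.

Let $l\ge2$. For $0\le t\le1$, define

$$B_t=\{y\in E_{l-1}:\ (y,c)\in A\text{ and }(y,c+t)\in A\text{ for some }c\},\qquad g(t)=V(B_t).$$

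Thus $B_t$ consists of the points over which $A$ contains a segment of length $t$ in the last coordinate direction. These sets are compact and convex, and they decrease with $t$. By Fubini's theorem,

$$V(A)=\int_0^1g(t)\,dt.$$

Convexity of $A$ gives

$$(1-\lambda)B_s+\lambda B_t\subset B_{(1-\lambda)s+\lambda t}.$$

Hence, by (7), the function $g$ is log-concave.

Since $B_0$ is a coordinate projection of $A$, we have $q(B_0)\le q(A)$. If $B_a$ is nonempty, then also

$$q(B_a)\le q(A)-1.$$

This is clear when $q(B_a)=0$. Otherwise, let $Q\subset P_IB_a$ be an ordered quasi-cube with $|I|=q(B_a)$. For each $z\in Q$, choose $y\in B_a$ with $P_Iy=z$, and then choose $c(z)$ with $\{y\}\times[c(z),c(z)+a]\subset A$. The set

$$\{(z,x_l):\ z\in Q,\ c(z)\le x_l\le c(z)+a\}$$

is an ordered quasi-cube in $P_{I\cup\{l\}}A$, as required.

Put $K=e^{p\,q(A)}J(p)^{l-1}$. The induction hypothesis gives $g(0)\le K$ and $g(a)\le e^{-p}K$; the second inequality is trivial if $B_a$ is empty. Lemma 2, applied to $g/K$, now yields $V(A)\le KJ(p)$. ∎

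For $a\le1/e$, take $p=\log(1/a)$. Then $J(p)=a$, and (10) becomes

$$V(A)\le a^{l-q(A)}.\tag{11}$$

In this case the gain over [1] is easy to see. The induction there uses $V(A)\le aV(B_0)+V(B_a)$, which leads to Pascal's rule and hence to $C_l^n$. Log-concavity replaces the sum by a maximum:

$$V(A)\le\max\{aV(B_0),\,V(B_a)\}.$$

Inequality (11) is the upper bound in (5). For $a>1/e$, the choice $p=1$ gives $M(l,n,a)\le e^{n-1}a^l$. Moreover, for such $a$ we have $J(p)=a$ for all $p\ge1$, so Lemma 1 shows that

$$U=\min_{0\le p\le1}e^{(n-1)p}J(p)^l=\min_{p\ge0}e^{(n-1)p}J(p)^l.\tag{12}$$

Thus (10) also gives the upper bound in Theorem 2.

## 4. Lower Bounds for the Critical Volume

END OF THE PROOF OF THEOREM 1. The box $[0,1]^{n-1}\times[0,a)^{l-n+1}$ satisfies (4) and has volume $a^{l-n+1}$. This proves (5).

To prove (6), consider the convex set

$$D=\Bigl\{x\in[0,\infty)^l:\ \sum_{i\in I}x_i<na\ \text{ whenever }|I|=n\Bigr\}.$$

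Its intersection with the unit cube satisfies (4).

On the part of $D$ where $x_1\ge\dots\ge x_l$, use the variables $y_j=x_j-x_{j+1}$, with $x_{l+1}=0$. The Jacobian is $1$, and this part becomes the simplex

$$y_j\ge0,\qquad\sum_{j=1}^l\min\{j,n\}\,y_j<na.$$

There are $l!$ orderings of the coordinates, so

$$V(D)=l!\cdot\frac{(na)^l}{l!\;n!\;n^{l-n}}=\frac{n^n}{n!}\,a^l.$$

For the uniform distribution on the simplex, $\mathbf Ey_j\le na/(l+1)$. Since $x_n<a$, the inequality $x_1>1$ implies $y_1+\dots+y_{n-1}>1-a$. By Markov's inequality, the fraction of $D$ outside the unit cube is at most

$$\frac{n^2a}{(1-a)(l+1)},$$

which tends to zero as $l\to\infty$. This gives the first inequality in (6). The second follows from $n!\le e\,n^{n+1/2}e^{-n}$.

Finally, if $a>1/e$, then $e^{n-1}/\sqrt n>a^{1-n}$ for large $n$. For such $n$ and large $l$, (6) contradicts (5). ∎

The examples for Theorem 2 are sublevel sets of sums of convex functions. Estimating such volumes through the Laplace transform is a standard method (see [8]), and log-concavity is also used for its inversion in [9]. We need the following nonasymptotic form.

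**Lemma 4.** *Let $S\ge0$ be a continuous convex function on $[0,1]^l$, and let $L>0$. Suppose that*

$$\int_{[0,1]^l}e^{-pS(x)}\,dx\ge L\,e^{-p(n-1/2)}\quad\text{for all }p\ge0.\tag{13}$$

*Then $V\{x:S(x)<n\}\ge L/(2n)$.*

PROOF. The function $F(b)=V\{S<b\}$ is nondecreasing, and it is log-concave by (7). It is positive for $b>n-1/2$. Indeed, if $F(b)=0$, the integral in (13) is at most $e^{-pb}$, which is impossible for large $p$.

Hence $\log F$ has a supporting line at $n$, with some slope $r\ge0$:

$$F(b)\le F(n)e^{r(b-n)}\quad\text{for all }b.$$

Take $p=r+1/n$. Then

$$\int_{[0,1]^l}e^{-pS(x)}\,dx=p\int_0^\infty e^{-pb}F(b)\,db\le np\,F(n)\,e^{1-pn}.$$

Comparison with (13) gives $L\le nF(n)\,p\,e^{1-p/2}\le2nF(n)$. ∎

END OF THE PROOF OF THEOREM 2. For $n=1$ we have $U=a^l$, and the set $[0,a)^l$ suffices. Let $n\ge2$, and fix $0<W<U$.

The functions

$$\Phi_\theta(p)=(n-1)p+l\log Z_\theta(p),\qquad p\ge0,$$

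are continuous, and they are convex by Hölder's inequality. By (12), for each $p$ there is a $\theta$ with $\Phi_\theta(p)>\log W$. Thus the closed intervals

$$\Delta_\theta=\{p\ge0:\ \Phi_\theta(p)\le\log W\}$$

have no common point. The interval $\Delta_{2/a}$ is bounded, because $Z_{2/a}(p)\ge a/2$ and $n\ge2$. By compactness, finitely many of the intervals already have no common point. Since they lie on a line, there are $\theta'$ and $\theta''$ with $\Delta_{\theta'}\cap\Delta_{\theta''}=\varnothing$.

It follows that the convex plane set

$$\{(y,z):\ y\ge\Phi_{\theta'}(p),\ z\ge\Phi_{\theta''}(p)\text{ for some }p\ge0\}$$

misses the quadrant $\{y<\log W,\ z<\log W\}$. A line separating them provides $w\in[0,1]$ such that

$$w\,\Phi_{\theta'}(p)+(1-w)\,\Phi_{\theta''}(p)\ge\log W\quad\text{for all }p\ge0.\tag{14}$$

Let $m$ be an integer nearest to $wl$, and define

$$S(x)=\sum_{i\le m}h_{\theta'}(x_i)+\sum_{i>m}h_{\theta''}(x_i),\qquad A=\{x\in[0,1]^l:S(x)<n\}.$$

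The set $A$ is convex. It satisfies (4), since all terms of $S$ are nonnegative and each coordinate $x_i\ge a$ contributes at least $1$.

For every $\theta$ we have $ae^{-p}\le Z_\theta(p)\le1$. Using this, the bound $|m-wl|\le1/2$, and (14), we obtain

$$\begin{aligned}\int_{[0,1]^l}e^{-pS(x)}\,dx&=Z_{\theta'}(p)^m\,Z_{\theta''}(p)^{l-m}\\&\ge(ae^{-p})^{1/2}\,Z_{\theta'}(p)^{wl}\,Z_{\theta''}(p)^{(1-w)l}\\&\ge\sqrt a\;W\,e^{-p(n-1/2)}.\end{aligned}$$

By Lemma 4, $V(A)\ge\sqrt a\,W/(2n)\ge W/(4n)$. Letting $W$ tend to $U$ completes the proof. ∎

## 5. Nonconvex Sets and Ordinary Cubes

Two examples show that (3) needs both convexity and quasi-cubes.

**Example 1.** The set of all points of $[0,1]^l$ having fewer than $n$ coordinates in $[a,1]$ is $(n,a)$-free, by (4). Its volume is

$$\sum_{j<n}C_l^j(1-a)^ja^{l-j}.$$

For fixed $a$ and fixed codimension $l-n$, this tends to $1$ as $l\to\infty$. Thus without convexity there is no threshold below $1$ depending only on $a$ and $l-n$.

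**Example 2.** Let $k=l-n$, suppose that $an>k$, and put

$$A=\Bigl\{x\in[0,1]^l:\ \Bigl|\sum_{i=1}^lx_i-\frac l2\Bigr|<\frac{an-k}2\Bigr\}.$$

This set is convex. If $|I|=n$, the values of $\sum_{i\in I}x_i$ on $A$ lie in an open interval of length $an$. On an ordinary cube $c+[0,a]^n$, the sum of the coordinates fills a closed interval of that length. Hence no $n$-dimensional coordinate projection of $A$ contains such a cube.

On the other hand, Chebyshev's inequality gives

$$V(A)\ge1-\frac{l}{3(an-k)^2},$$

which again tends to $1$ for fixed $a$ and $k$.

If instead $\sqrt l\le k<l/3$ and $a=2k/n$, then $V(A)\ge2/3$ and $a<3k/l$. In this range the factor $k/l$ in (2) is therefore necessary for ordinary cubes, even in convex sets. By Theorem 1, the same set $A$ contains an $l$-dimensional quasi-cube with edge $1/e$.

## 6. Corollaries

Let $\kappa(a)$ be the least number $\kappa$ such that $M(l,n,a)\le\kappa^{l-n+1}$ for all $1\le n\le l$.

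**Corollary 1.** *For $a\le1/e$ we have $\kappa(a)=a$, and for $a\ge1/2$ we have $\kappa(a)=1$. For $1/e<a<1/2$ we have $a<\kappa(a)<1$; more precisely, $\kappa(a)=e^{-p(u)}$, where $u$ is the largest root of*

$$e^{-p(u)}=a+(1-a)e^{-u}.\tag{15}$$

PROOF. Write $k=l-n+1$. The case $a\le1/e$ is (5).

For $a\ge1/2$, the convex set $\{x\in[0,1]^l:\sum x_i<n/2\}$ satisfies (4). By the central limit theorem, its volume tends to $1/2$ when $k$ is fixed and $l\to\infty$. Hence $\kappa(a)^k\ge1/2$ for every $k$, and $\kappa(a)=1$.

Let $1/e<a<1/2$. By Lemma 1, the function $G(p)=p+\log J(p)$ is continuous and nonnegative on $[0,1]$, and $G(1)>0$. By (9) and the limit $p(u)/u\to1/2$, it vanishes for small $p$. Its largest zero $p^*=p(u^*)$ therefore lies in $(0,1)$. By continuity, $u^*$ is the largest root of (15), and so $a<e^{-p^*}<1$.

According to (12),

$$\log U=\min_{0\le p\le1}\bigl(lG(p)-kp\bigr)\le-kp^*.$$

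Theorem 2 gives $\kappa(a)\le e^{-p^*}$. For the reverse inequality, take $l=k^2$ and let $k\to\infty$. Since $G\ge0$, and $G$ is bounded away from zero on each segment $[p^*+\delta,1]$,

$$\frac1k\log U=\min_{0\le p\le1}\bigl(kG(p)-p\bigr)\to-p^*.$$

Also $(4n)^{1/k}\to1$, so Theorem 2 gives $M(l,n,a)^{1/k}\to e^{-p^*}$. ∎

We now return to the two steps that follow the geometric lemma in [1]. The first, Lemma 3 there, passes from entropy to a quasi-cube in the $\varepsilon$-extension

$$A_\varepsilon=A+(-\varepsilon/2,\,\varepsilon/2)^l.$$

Its proof uses the entropy hypothesis only through the bound $V(A_\varepsilon)\ge\varepsilon^le^{\gamma l}$. For edges up to $(1+\varepsilon)/e$, we can give the largest dimension that this bound guarantees.

**Corollary 2.** *Let $A\subset[0,1]^l$ be convex, let $0<\varepsilon<a\le(1+\varepsilon)/e$, and suppose that $V(A_\varepsilon)\ge\varepsilon^le^{\gamma l}$ with $\gamma>\log(a/\varepsilon)$. Then some coordinate projection of $A_\varepsilon$ of dimension at least*

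$$d=l\,\frac{\gamma-\log(a/\varepsilon)}{\log((1+\varepsilon)/a)}$$

*contains a quasi-cube with edge $a$. When $d$ is an integer, no larger dimension can be guaranteed.*

PROOF. The set $A_\varepsilon$ is convex and lies in a cube with edge $1+\varepsilon$. After rescaling, (11) gives

$$V(A_\varepsilon)\le a^{l-q}(1+\varepsilon)^q,\qquad q=q(A_\varepsilon).$$

Taking logarithms, we get $d\le q\le l$.

For integer $d$, take $A=[0,1]^d\times[0,a-\varepsilon]^{l-d}$. Then $V(A_\varepsilon)=\varepsilon^le^{\gamma l}$. Each of the last $l-d$ coordinates of $A_\varepsilon$ ranges over an open interval of length $a$, so none of them can be a coordinate of a quasi-cube with edge $a$. ∎

The second step, Lemma 4 of [1], uses the vertices of a quasi-cube to bound from below the supremum of a sum with independent random signs. Our quasi-cubes respect the given order of the coordinates, so the same choice of vertices works for martingale differences. The resulting constant does not depend on $l$.

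**Corollary 3.** *Let $a\le1/e$ and $1\le k\le l$, and let $A\subset[0,1]^l$ be measurable with $V(A)>a^k$. There is a set $I$ of $l-k+1$ indices such that every integrable martingale difference sequence $y_1,\dots,y_l$ satisfies*

$$\mathbf E\sup_{z\in A}\sum_{i\in I}y_iz_i\ge\frac a2\sum_{i\in I}\mathbf E|y_i|.$$

*For every $l$ and $k$, the constant $a/2$ is the best possible.*

PROOF. Replacing $A$ by its convex hull does not change the supremum. By (11), some projection $P_IA$ with $|I|=l-k+1$ then contains an ordered quasi-cube with edge $a$.

Go through the indices $i\in I$ in increasing order. Let $z_i$ be the upper end of the corresponding segment if $y_i\ge0$, and its lower end otherwise. The midpoint $m_i$ of this segment is a bounded function of the signs of the earlier $y_j$, so $\mathbf Ey_im_i=0$. Therefore $\mathbf Ey_iz_i=\frac a2\mathbf E|y_i|$. Summing over $I$ gives the inequality.

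For sharpness, let $a<a'<1$ and $A=[0,a']^k\times[0,1]^{l-k}$. Every $I$ of size $l-k+1$ contains an index $i\le k$. Take $y_i$ to be a symmetric random sign and all other $y_j$ to be zero. The left side is then $a'/2$, and $a'$ can be arbitrarily close to $a$. ∎
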